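# Integral Multi-Platform Autobidding Takes $\Theta(n^{1/(m+1)})$ Queries on Smoothed Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser chooses one of $n$ bids on each of $m$ platforms to maximize value under a budget and a return-on-spend constraint. She learns about the platforms only by querying bids. Aggarwal, Gupta, Tan and Zhao find the best *fractional* strategy with $O(m\log(mn)\log n)$ queries, and set the *integral* problem aside because it is NP-hard. We ask how many queries the integral problem takes.

In the worst case, every finite approximation ratio requires $\Omega(mn)$ queries. The answer changes when returns diminish at a steady rate and costs are randomly perturbed. For every fixed $m\ge2$, the exact integral optimum then takes $\Theta(n^{1/(m+1)})$ expected queries, so the exponent falls as platforms are added. More precisely, for up to about logarithmically many platforms, passing from the fractional to the integral optimum costs $\Theta(m^{3/2}n^{1/(m+1)})$ queries, and the expected integrality gap is $\Theta(m\,n^{-(m-1)/(m+1)})$. The query lower bound holds even with a correct but untrusted prediction of the answer.

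## 1 Introduction

An advertiser who buys from several platforms must divide one budget among auctions whose rules and competition she cannot see. Aggarwal, Gupta, Tan and Zhao [2] model this as a search problem. Each platform has an unknown landscape that maps bids to costs and values, and a query reveals one point of one landscape. They show that, under diminishing returns, polylogarithmically many queries per platform identify the optimal strategy.

That strategy is fractional: it may randomize between two adjacent bids, and then it meets the constraints only in expectation. An advertiser who must commit to a single bid per platform needs the integral optimum. A footnote in [2] observes that this problem contains knapsack. However, the resource counted in this model is queries, and NP-hardness does not bound it. We therefore ask: *how much of the landscapes must be seen to find the best integral strategy, and do predictions help?*

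### 1.1 Our Results

We call an instance *regular* if consecutive bids differ in cost by comparable amounts, returns fall at a steady rate, and the fractional optimum is away from the ends of each bid range. A *smoothed* instance also has independent random cost increments of bounded density. One example is uniform bidding in second-price auctions with random prices and values. Section 2 gives the definitions.

| Instances | Queries for the integral optimum |
|---|---|
| Arbitrary, $m\ge3$ | $\Theta(mn)$, even for any finite approximation ratio |
| Regular, worst case | $\Theta(m\sqrt n)$, given the fractional optimum |
| Smoothed | $\Theta(m^{3/2}n^{1/(m+1)})$ in expectation, given the fractional optimum |

The last row is our main result. It holds for every smoothed distribution, with both constraints present. It covers $2\le m\le\alpha\log n$ for a constant $\alpha>0$ when returns are evenly spaced, and $m\le(1-o(1))\log n/\log\log n$ in the auction example. For fixed $m$ it dominates the cost of the fractional search, so two platforms take $\Theta(n^{1/3})$ queries in total and three take $\Theta(n^{1/4})$. For fixed $m$ we also show that allowing errors does not improve the exponent.

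The proof has two parts. We first show that a regular instance with additive integrality gap $G$ costs $\Theta(m\sqrt{nG})$ queries, unless $G$ is very small. We then determine $G$.

The intuition for the exponent is as follows. Moving a bid by $d$ positions loses about $d^2/n$ in value. Moving all $m$ bids within that range gives about $d^{m-1}$ strategies whose cost is within a constant of the budget. The best of these should leave about $d^{1-m}$ unspent. The two losses balance when $d^{m+1}=n$.

### 1.2 Related Work

**Multi-platform autobidding.** Aggarwal, Badanidiyuru and Mehta [1] show that uniform bidding in truthful auctions is optimal up to the value of a few impressions. Deng et al. [8] study per-channel budgets and targets. The description of the fractional optimum by equal marginal costs comes from [3] and [2]. Huang et al. [13] study noisy aggregate feedback and also allow mixtures of adjacent bids. We know of no earlier query bounds for the integral optimum in this model.

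**Random and smoothed knapsack.** The closest mathematical work is Lueker's $O(\log^2N/N)$ bound on the expected gap of a random knapsack with $N$ items [14]. It was extended to several constraints and other distributions in [11, 7], and connected to branch-and-bound in [9]. Those proofs repair the fractional solution with an arbitrary subset of nearly tied items. Our advertiser can take only a prefix of each platform's items, which changes the order of the gap. Our bound meets Lueker's at $m=\Theta(\log n)$ and $N=mn$. Smoothed integer programming [6, 20] and recent algorithms for multiple-choice knapsack [17, 21] concern running time on a fully given input.

We borrow several ideas. Our algorithm is an expanding-core algorithm in the tradition of [4, 12, 19, 5], and Lemma 1 is the usual reduced-cost identity. The bounded-density model follows [6]. Lemma 4 tracks the measure of a set of reachable targets, as Lueker does for subset sum [15].

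**Query lower bounds and predictions.** Theorem 4 hides one improved bid, a familiar device for multi-unit auctions (see [10]). In the learning-augmented framework [16], a correct prediction lowers the fractional query complexity to $O(m)$ [2]. Section 6 shows that the integral problem has no such guarantee.

## 2 Preliminaries

We use the model of [2]. Platform $j\in[m]$ has strictly increasing value and cost functions $v_j,c_j$ on $\{0,\dots,n\}$. Both vanish at $0$ and are interpolated linearly. *Step* $(j,i)$ is the move from bid $i-1$ to bid $i$. Its cost and its *return* are
$$a_j(i)=c_j(i)-c_j(i-1),\qquad \rho_j(i)=\frac{v_j(i)-v_j(i-1)}{a_j(i)}.$$
The return is the reciprocal of the marginal cost and is non-increasing in $i$. A query to $(j,i)$ reveals $v_j(i)$, $c_j(i)$ and $\rho_j(i)$.

For $x\in[0,n]^m$, write $V(x)=\sum_jv_j(x_j)$ and $C(x)=\sum_jc_j(x_j)$. Given a budget $B$ and a return-on-spend (ROS) target $T$, the strategy $x$ is *feasible* if
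$$C(x)\le\min\{B,\;T\,V(x)\}.$$

**The fractional optimum.** The *greedy order* sorts steps by decreasing return, breaking ties by platform and then by bid. Taking the steps continuously in this order traces the *greedy path*, which maximizes value at every level of cost. Along this path $C-TV$ is a convex function of $C$, so the feasible points form an initial segment. Its last point $\mu^o$ is a fractional optimum. By [2, Theorem 1], it can be found with $O(m\log(mn)\log n)$ queries.

Put $\mu^*=\lfloor\mu^o\rfloor$, which is feasible, and put $V^o=V(\mu^o)$ and $C^o=C(\mu^o)$. We exclude the trivial case $\mu^o=(n,\dots,n)$, so
$$C^o=\min\{B,TV^o\}.\tag{1}$$
Let $\lambda$ be the return of the first step that $\mu^o$ does not complete, and let $\rho_{\max}$ be the largest return. The *gap* $G$ is $V^o$ minus the largest value of a feasible integral strategy. An algorithm is *exact* if it returns an optimal integral strategy with probability one on every instance.

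**Regular and smoothed instances.** Fix an integer $\kappa\ge2$, let $n$ be sufficiently large in terms of $\kappa$, and let $1\le\Delta\le n^{1/3}$ be an integer. Unless stated otherwise, implicit constants depend only on $\kappa$, and in particular not on $m$. The same holds for the small constants $\alpha>0$ and large constants $A$, which may change between statements.

**Definition 1.** An instance is *regular* if, for every platform $j$:

- **(R1)** $1\le a_j(i)\le\kappa$ and $1/\kappa\le\rho_j(i)\le\kappa$ for all $i$;
- **(R2)** $\dfrac{i'-i-\Delta}{\kappa n}\le\rho_j(i)-\rho_j(i')\le\dfrac{\kappa(i'-i+\Delta)}{n}$ for all $i\le i'$;
- **(R3)** $n/\kappa\le\mu^o_j\le n-n/\kappa$.

**Definition 2.** A random instance with fixed $B$ and $T$ is *smoothed* if the following hold.

- The returns lie in $[1/\kappa,\kappa]$ and may have any joint distribution.
- Conditioned on the returns, the step costs are independent, lie in $[1,\kappa]$, and have densities at most $\kappa$. They need not be identically distributed.
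- The event $\mathcal R$ that the instance is regular has probability at least $1-1/n$.

**Example 1.** Let $\rho_j(i)=2-i/n$, let the step costs be independent and uniform on $[1,2]$, and let $B=mn/2$ and $T=1$. The ROS constraint always holds, and every $\mu_j^o$ lies in $[n/4-1,n/2+1]$. This instance is smoothed with $\kappa=5$ and $\Delta=1$.

**Example 2.** Each of $m\le n$ platforms sells $n$ impressions by second-price auctions. An impression has price $a$ and value $\rho a$. The pairs $(a,\rho)$ are independent, with a platform-specific density on $[1,2]^2$ that lies between $1/2$ and $2$. A uniform bid multiplier wins the impressions of highest $\rho$, so an integral strategy is one multiplier per platform.

Suppose $\varepsilon\le B/(mn)\le1-\varepsilon$ and $T\ge1/(2-\varepsilon)$. By Chernoff and union bounds, with probability at least $1-1/n$, every subinterval of $[1,2]$ of length $z$ contains between $nz/4-O(\log n)$ and $4nz+O(\log n)$ returns of each platform. This gives (R2) with $\Delta=O(\log n)$. On the same event, $\lambda\le1+\varepsilon/8$ would exceed the budget, and $\lambda\ge2-\varepsilon/16$ would let the greedy path continue feasibly. Each platform thus has $\Omega(\varepsilon n)$ returns on either side of $\lambda$, which gives (R3). The instance is smoothed for some $\kappa=\kappa(\varepsilon)$.

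We can now state the main result.

**Theorem 1.** *Consider a smoothed instance with $m\ge2$ and $n^{1/(m+1)}\ge A\Delta$. Then*
$$\mathbb E[G]=\Theta\big(m\,n^{-(m-1)/(m+1)}\big).$$
*Among exact algorithms that are given $\mu^o$, the least expected number of queries is $\Theta(m^{3/2}n^{1/(m+1)})$. It is attained by a deterministic algorithm that knows nothing about the distribution.*

## 3 Characterization of Near-Optimal Strategies

In this section we describe the value lost by moving away from $\mu^o$. Define the *loss* of a bid $z\in[0,n]$ on platform $j$ by
$$\ell_j(z)=\big(v_j(\mu^*_j)-\lambda c_j(\mu^*_j)\big)-\big(v_j(z)-\lambda c_j(z)\big),$$
and put $\ell(x)=\sum_j\ell_j(x_j)$.

**Lemma 1.** *The function $\ell_j$ is nonnegative and does not decrease as its argument moves away from $\mu_j^*$. Every strategy $x$ satisfies*
$$V^o-V(x)=\lambda\,(C^o-C(x))+\ell(x).\tag{2}$$
*If $x$ is feasible, then $0\le\min\{B,TV(x)\}-C(x)\le C^o-C(x)$.*

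*Proof.* Steps up to $\mu_j^*$ have return at least $\lambda$, and later steps have return at most $\lambda$. This gives the first claim. The only step that $\mu^o$ can take partially has return $\lambda$, so $\ell(\mu^o)=0$, which gives (2). The last claim follows from $V(x)\le V^o$ and (1). ∎

The feasible region is not downward closed [2, Example 1], so spending less than $C^o$ does not ensure feasibility. The next lemma says how much less suffices. Throughout, $\delta=1/(16\kappa^4)$.

**Lemma 2.** *In a regular instance, every $x\in[0,n]^m$ with $C^o-C(x)\ge\ell(x)/\delta$ is feasible.*

We first record the estimates that regularity provides.

**Lemma 3.** *A regular instance has the following properties.*

*(a) Let $t\ge6\Delta$ be an integer. If $|z-\mu_j^*|\le t$, then $\ell_j(z)\le2\kappa^2t^2/n$. If $|z-\mu_j^*|\ge t$, then $\ell_j(z)\ge t^2/(4\kappa n)$.*

*(b) $\lambda+\delta\le V^o/C^o\le\rho_{\max}-\delta$.*

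*(c) $G\le\kappa^2$. This part needs only (R1).*

*Proof.* We have $\rho_j(\mu_j^*)\ge\lambda\ge\rho_j(\mu_j^*+1)$. By (R2), the $s$-th step from $\mu_j^*$ in either direction has a return $\rho$ with
$$\frac{s-1-\Delta}{\kappa n}\le|\rho-\lambda|\le\frac{\kappa(s+\Delta)}n.$$
The step adds its cost times $|\rho-\lambda|$ to the loss. The sum over $s\le t$ therefore lies between $t(t-1-2\Delta)/(2\kappa n)$ and $\kappa^2t(t+\Delta)/n$. This proves (a).

Since $\mu_j^*\ge n/(2\kappa)$ and $C^o\le\kappa mn$, part (a) gives
$$V^o-\lambda C^o=\sum_j\ell_j(0)\ge\frac{mn}{16\kappa^3}\ge\delta C^o.$$
Also $\rho_{\max}-\rho_j(s)\ge(s-1-\Delta)/(\kappa n)$, so the same summation gives $\rho_{\max}C^o-V^o\ge\delta C^o$. This proves (b).

For (c), the feasible strategy $\mu^*$ differs from $\mu^o$ by less than one step. ∎

*Proof of Lemma 2.* Put $u=C^o-C(x)\ge0$. The budget constraint holds because $C^o\le B$. By (2) and Lemma 3(b),
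$$V(x)\ge V^o-(\lambda+\delta)u\ge\frac{V^o}{C^o}(C^o-u)\ge\frac{C(x)}T.\qquad∎$$

## 4 The Core Search Algorithm

The algorithm grows an interval of bids around $\mu_j^*$ on each platform, in order of increasing loss. It stops when no outside bid can improve its best strategy. Bids outside $\{0,\dots,n\}$ are ignored.

> **Algorithm 1: CoreSearch**
>
> **Input:** the fractional optimum $\mu^o$.
>
> 1. Query $\mu_j^*-1$, $\mu_j^*$ and $\mu_j^*+1$ on every platform. Compute $V^o$ and $\lambda=\max_j\rho_j(\mu_j^*+1)$.
> 2. Set $I_j\leftarrow\{\mu_j^*\}$ for every $j$, and set $x\leftarrow\mu^*$.
> 3. While some bid $i\notin I_j$ adjacent to some $I_j$ has $\ell_j(i)<V^o-V(x)$:
>    - choose such a pair $(j,i)$ of least loss, add $i$ to $I_j$, and query the new neighbor of $I_j$;
>    - let $x$ be the best feasible strategy in $I_1\times\dots\times I_m$.
> 4. Return $x$.

**Theorem 2.** *CoreSearch is exact. On a regular instance it makes $O(m(\Delta+\sqrt{nG}))$ queries.*

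*Proof.* We begin with correctness. At termination, every integral strategy $z$ outside the box $\prod_jI_j$ has $\ell(z)\ge V^o-V(x)$. If $z$ is feasible, Lemma 1 gives $V(z)\le V(x)$.

For the query bound, suppose that every adjacent bid has loss greater than $G$. Then each $I_j$ contains all bids of loss at most $G$, so by Lemma 1 the box contains an integral optimum. Hence $V^o-V(x)=G$ and the loop ends. The algorithm therefore adds only bids of loss at most $G$. By Lemma 3(a), these lie within $\max\{6\Delta,\sqrt{4\kappa nG}\}$ of $\mu_j^*$. ∎

### 4.1 Filling the remaining budget

To bound $G$, we must spend a prescribed amount almost exactly, using a short prefix of the remaining steps on each platform. Call $S(0)=0,S(1),S(2),\dots$ a *walk* if its increments are independent, lie in $[1,\kappa]$, and have densities at most $\kappa$.

**Lemma 4.** *Let $S_1,\dots,S_k$ be independent walks, where $k\ge2$. Let $w\ge A$ be an integer, $0<\gamma\le1$, and $kw+1\le r\le(k+1)w$. Except with probability at most*
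$$e^{-\alpha w}+(A/w)^{k-1}/\gamma,$$
*there are integers $t_1,\dots,t_k\in[0,2w]$ with $\sum_jS_j(t_j)\in[r-\gamma,r]$.*

The proof needs a lower bound on densities. We use the following case of the classical local limit theorem (see [18]), and include a proof to show that its constants are uniform.

**Lemma 5.** *There are an integer $K$ and a number $\beta\in(0,1)$, depending only on $\kappa$, such that the sum of any $K$ increments of a walk has density at least $\beta$ on some interval of length $4\kappa$.*

*Proof.* Let $f$ be the characteristic function of an increment $X$ after centering. For $t\ne0$, we have $|f(t)|=\mathbb E\cos(tX-\psi)$ for some $\psi$. The set of $x\in[1,\kappa]$ for which $tx-\psi$ is within $\varepsilon\min\{|t|,1\}$ of $2\pi\mathbb Z$ has measure at most $\varepsilon(\kappa/\pi+4)$. For a small constant $\varepsilon$, the variable $X$ avoids this set with probability at least $1/2$. Thus
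$$|f(t)|\le\exp\big(-\Omega(\min\{t^2,1\})\big).$$
By Plancherel's identity, $\int|f|^2\le2\pi\kappa$.

The sum has variance $\sigma^2=\Theta(K)$. Its density at offset $z$ from its mean is $\frac1{2\pi}\int e^{-\mathrm itz}\prod_{h\le K}f_h(t)\,dt$. Let $|z|\le2\kappa$. For $|t|\le K^{-2/5}$, Taylor expansion shows that the integrand is $e^{-\sigma^2t^2/2}(1+O(K^{-1/5}))$. On the remaining range, apply Cauchy–Schwarz to two factors and the pointwise bound to the others. This range contributes $O(e^{-\Omega(K^{1/5})})$.

The density is therefore $(1+o(1))/(\sigma\sqrt{2\pi})$ as $K\to\infty$, uniformly in $z$ and in the distributions. Fix a sufficiently large $K$. ∎

*Proof of Lemma 4.* For $0\le j\le k$, let $W_j=[(k-j)w,(k-j+1)w]$. Put $F_0=[r-\gamma,r]\subseteq W_0$ and
$$F_j=\{z\in W_j:\ z+S_j(t)\in F_{j-1}\text{ for some }t\ge0\}.$$
A move from $W_j$ to $W_{j-1}$ has length at most $2w$, and so uses at most $2w$ increments. It therefore suffices to show that $0\in F_k$.

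For $j\ge1$, let $\theta_j$ be the least measure of $F_j\cap I$ over intervals $I\subseteq W_j$ of length $2\kappa$. Increments are at most $\kappa$, which has two consequences. First, every such $I\subseteq W_1$ contains a translate $F_0-S_1(t)$. Second, every such $I\subseteq W_j$ has a translate $I+S_j(t)$ inside $W_{j-1}$. Hence, for every outcome,
$$\gamma\le\theta_1\le\theta_2\le\cdots.\tag{3}$$

*Each walk makes $\Omega(w)$ trials.* Fix $j\ge2$, condition on $S_1,\dots,S_{j-1}$, and write $\theta=\theta_{j-1}$. Cut $W_{j-1}$ into consecutive cells of length $2\kappa$ and a shorter remainder. Choose $F'\subseteq F_{j-1}$ with measure exactly $\theta$ in each cell and no points in the remainder.

Fix a unit interval $J\subseteq W_j$, and let $\tau_0$ be the first time at which $J+S_j(\tau_0)\subseteq W_{j-1}$. Put
$$N=\left\lfloor\frac{w-\kappa-1}{\kappa K}\right\rfloor=\Omega(w),\qquad\tau_b=\tau_0+bK\quad(1\le b\le N).$$
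For every outcome, $J+S_j(\tau_b)\subseteq W_{j-1}$. Let $z\in J$, and condition on the walk up to $\tau_{b-1}$. By Lemma 5, the point $z+S_j(\tau_b)$ has density at least $\beta$ on an interval of length $4\kappa$. That interval lies in $W_{j-1}$, so it contains a cell. Therefore
$$\Pr\big[z+S_j(\tau_b)\in F'\ \big|\ \text{the walk up to }\tau_{b-1}\big]\ge\beta\theta.\tag{4}$$

*The trials multiply the measure.* Let $U_b\subseteq J\cap F_j$ consist of the points that land in $F'$ at one of the times $\tau_1,\dots,\tau_b$, with $U_0=\emptyset$. Define $\xi_b=|U_b\setminus U_{b-1}|/(2\theta)$ if $|U_{b-1}|<1/2$, and $\xi_b=1$ otherwise. A unit interval meets at most two cells, so $0\le\xi_b\le1$. Integrating (4) over $J\setminus U_{b-1}$ shows that $\xi_b$ has conditional mean at least $\beta/4$.

By Azuma's inequality, $\sum_b\xi_b\ge\beta N/8$ except with probability $e^{-\Omega(w)}$. When this holds, $|U_N|\ge\min\{1/2,\beta N\theta/4\}$. Take a union bound over the $w$ unit intervals that partition $W_j$. Every subinterval of $W_j$ of length $2\kappa$ contains one of them. Thus, except with conditional probability $we^{-\Omega(w)}=O(1/w)$,
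$$\theta_j\ge\min\{1/2,\ \beta N\theta_{j-1}/4\}.\tag{5}$$

Let $Y_j=1/\theta_j$ if $\theta_j<1/2$, and $Y_j=0$ otherwise. By (3), $Y_1\le1/\gamma$ and $Y_j\le Y_{j-1}$ always. When (5) holds, $Y_j\le4Y_{j-1}/(\beta N)$. Hence $\mathbb E[Y_j]\le(A/w)\mathbb E[Y_{j-1}]$, and so
$$\mathbb E[Y_{k-1}]\le(A/w)^{k-2}/\gamma.$$

*The last walk hits the set.* Apply (4) with $j=k$, $J=[0,1]$ and $z=0$. Given the earlier walks, the probability that $0\notin F_k$ is at most
$$e^{-\beta N\theta_{k-1}}\le e^{-\beta N/2}+Y_{k-1}/(\beta N).$$
Taking expectations completes the proof. ∎

### 4.2 The gap of a smoothed instance

We cannot start the walks at $\mu^*$, because its location depends on the costs around it. We start at a stopping time shortly before it.

**Lemma 6.** *In a smoothed instance, for all integers $2\le k\le m$ and $w\ge A\Delta$,*
$$\Pr\big[\mathcal R\text{ and }G>Akw^2/n\big]\le e^{-\alpha w}+n(A/w)^{k+1}.$$

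*Proof.* Put $g=kw^2/n$ and $H=(k+1)w$. By Lemma 3(c), we may assume that $g$ is below a sufficiently small constant. In particular, $w\le\sqrt n$. Condition on the returns, which fixes the greedy order.

For an integral point $p$ of the greedy path, let $\rho(p)$ be the return of the next step. Let $r(p)$ be the largest $r\ge0$ such that
$$C(p)+r\le\min\{B,\ T(V(p)+\rho(p)r)\}.$$
Set $r(p)=0$ if there is no such $r$ or no next step. The number $r(p)$ depends only on the costs of the steps in $p$.

*The number $r(p)$ estimates the remaining spend.* Suppose that $\mathcal R$ holds and $p\le\mu^*$, and put $D(p)=C^o-C(p)$. Since $V^o\le V(p)+\rho(p)D(p)$, we have $r(p)\ge D(p)$.

Suppose also that $D(p)\le H$. Then some platform has $\mu_j^*-p_j\le2w$. On that platform $p_j\ge1$, and (R2) gives
$$\rho(p)-\lambda\le\rho_j(p_j)-\rho_j(\mu_j^*+1)\le4\kappa w/n\le\delta/2.$$
Consequently
$$\ell(p)\le(\rho(p)-\lambda)D(p)\le8\kappa g.\tag{6}$$
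If $C^o=B$, then $r(p)=D(p)$. Otherwise $T=C^o/V^o$. In that case the definition of $r(p)$ and the inequality $V(p)\le V^o-\lambda D(p)$ give
$$(r(p)-D(p))\,(V^o/C^o-\rho(p))\le(\rho(p)-\lambda)D(p).$$
The second factor on the left is at least $\delta/2$ by Lemma 3(b). In both cases,
$$0\le r(p)-D(p)\le16\kappa g/\delta\le1.\tag{7}$$

*Stopping and filling.* Reveal the costs in greedy order, and stop at the first $p$ with $r(p)\le H$. On $\mathcal R$ we have $C^o>H$, and by (7) we stop no later than the first point with $D\le H-1$. Therefore, on $\mathcal R$,
$$H-1-\kappa\le D(p)\le r(p)\le H.$$

Given the revealed costs, the remaining steps of platforms $1,\dots,k$ form independent walks. We pad them beyond bid $n$ with independent dummy steps. Whenever $r(p)\ge H-1-\kappa$, apply Lemma 4 with
$$r=r(p)-32\kappa^2g/\delta,\qquad\gamma=w^2/n.$$
This target is determined by the revealed costs and lies in $[kw+1,(k+1)w]$. The failure probability is at most the stated bound.

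Suppose that the lemma succeeds and $\mathcal R$ holds. Let $x=p+(t_1,\dots,t_k,0,\dots,0)$. By (R3), $x$ uses no dummy step. By (6) and Lemma 3(a),
$$\ell(x)\le\ell(p)+8\kappa^2g\le16\kappa^2g.$$
By (7) and the choice of target,
$$16\kappa^2g/\delta\le C^o-C(x)\le32\kappa^2g/\delta+g.$$
Lemma 2 shows that $x$ is feasible, and (2) gives $G=O(g)$. ∎

**Theorem 3.** *Consider a smoothed instance, let $2\le k\le m$, and put $d=\Delta+n^{1/(k+1)}$. Then $\mathbb E[G]=O(kd^2/n)$, and CoreSearch makes $O(m\sqrt k\,d)$ queries in expectation.*

*Proof.* Apply Lemma 6 with $w=2^i\lceil Ad\rceil$ for $i\ge0$. The threshold for $G$ is $O(4^ikd^2/n)$, and the probability bound is at most $e^{-\alpha2^i}+8^{-i}$. Summing over $i$ gives $\mathbb E[G\mathbf 1_{\mathcal R}]=O(kd^2/n)$. Theorem 2 and Jensen's inequality then bound the queries made on $\mathcal R$. The complement of $\mathcal R$ contributes $O(1/n)$ to the expected gap and $O(m)$ to the expected number of queries. ∎

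Taking $k=m$ gives the upper bounds of Theorem 1. For $m\ge\log n$ and $\Delta=O(1)$, taking $k=\lfloor\log n\rfloor$ gives $O(m\sqrt{\log n})$ queries.

CoreSearch needs to evaluate each strategy in its final box only once. For fixed $m$ in Theorem 1, Markov's inequality therefore also gives a sublinear bound of $O_m(n^{m/(m+1)})$ arithmetic operations, with probability at least $0.99$.

## 5 Lower Bounds on Query Complexity

We first show that some restriction on the landscapes is necessary. We then match Theorems 2 and 3, and finally allow the algorithm to err.

**Theorem 4.** *Let $m\ge3$, $n\ge2$ and $R\ge1$. Suppose that, on every instance, an algorithm returns with probability at least $2/3$ a feasible integral strategy worth at least $1/R$ of the integral optimum. Then it makes $\Omega(mn)$ queries in the worst case.*

*Proof.* Let $T=1$, $M>4Rmn$ and $B=M+2n-1$. For $j<m$, put $c_j(i)=2i$ and $v_j=2c_j$. Put $c_m(i)=Mi$ and $v_m(i)=(M-2n+1)i$.

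A strategy with $x_m=0$ has value at most $4mn$, and one with $x_m\ge2$ exceeds the budget. If $x_m=1$, the budget limits the spend on the other platforms to at most $2n-1$, while the ROS constraint requires it to be at least $2n-1$. Parity makes this impossible.

Choose $j<m$ and $i\in[n]$ uniformly, and lower $c_j(i)$ to $2i-1$, keeping $v_j=2c_j$. Only the answer to query $(j,i)$ changes. Combining this bid with $x_m=1$ and bid $n-i$ on a third platform is feasible and has value greater than $M$. Every acceptable output must therefore use the modified bid.

A deterministic algorithm with $q$ queries can succeed only if its run on the unmodified instance queries or outputs that bid. This has probability at most $(q+m-1)/((m-1)n)$. Averaging over the algorithm's coins proves the claim. ∎

The next theorem shows that CoreSearch is optimal up to a constant factor on each regular instance whose gap is not too small.

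**Theorem 5.** *Consider a regular instance with $m\ge2$ and $\sqrt{nG}\ge A\Delta$. With probability one, every exact algorithm makes $\Omega(\sqrt{nG})$ queries on each platform of this instance, even if it is given $\mu^o$.*

*Proof.* Put
$$t=\lfloor\varepsilon\sqrt{nG}\rfloor,\qquad u=4\kappa^4\varepsilon^2G/\delta,\qquad L=\kappa+1.$$
Choose the constant $\varepsilon\in(0,1)$ so that $u\le G/(2\kappa^2)$, which also gives $u\le1$. For large $A$ we have $t\ge\max\{6\Delta,8L\}$.

Let $x$ be the output, and fix a platform $j$. Suppose that for some $b$ with $\mu_j^*+1\le b\le\mu_j^*+t-L$, none of the bids $b+1,\dots,b+L$ is queried or equal to $x_j$. We construct an instance on which the algorithm fails.

Choose $j'\ne j$. For integers $0\le s\le\kappa t$, let
$$h(s)=C^o-u-c_{j'}(\mu_{j'}^*-s)-\sum_{i\ne j,j'}c_i(\mu_i^*).$$
These bids exist by (R3), since $t=O(\sqrt n)$. We have $c_j(\mu_j^*)-1\le h(0)\le c_j(\mu_j^*)+\kappa$, and the increments of $h$ lie in $[1,\kappa]$. Hence $h(0)<c_j(b+L)$ and $h(\kappa t)>c_j(b)$. The interval $(c_j(b),c_j(b+L))$ is longer than $\kappa$, so it contains some $h(s)$.

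Define a real bid $z_j\in(b,b+L)$ by $c_j(z_j)=h(s)$. Put $z_{j'}=\mu_{j'}^*-s$, and let $z$ agree with $\mu^*$ elsewhere. Then $C^o-C(z)=u$, and Lemma 3(a) gives $\ell(z)\le4\kappa^4t^2/n\le\delta u$. By Lemma 2, $z$ is feasible. By (2),
$$V^o-V(z)\le(\kappa+1)u<G.$$

Now relocate the bids $b+1,\dots,b+L-1$ to increasing points of the interpolated landscape strictly between $b$ and $b+L$, one of which is $z_j$. Points on a concave curve still have diminishing returns, so this is a valid instance. Only the answers at $b+1,\dots,b+L$ can change. The greedy path is unchanged through the first step that $\mu^o$ does not complete, so $\mu^o$ is unchanged too.

The algorithm therefore returns $x$ again, with the same value $V^o-G$. But an integral strategy now has the cost and value of $z$, so $x$ is not optimal.

We use only one modified instance for each pair $(j,b)$, so almost every choice of coins is correct on all of them. It follows that platform $j$ receives at least $\lfloor(t-1)/L\rfloor-1=\Omega(\sqrt{nG})$ queries. ∎

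For instance, change Example 1 so that all step costs equal $1$ and $B=\lfloor mn/2\rfloor+1/2$. Then $G\ge1/2$ by (2). Theorems 2 and 5 give the worst-case bound $\Theta(m\sqrt n)$ for regular instances.

It remains to show that a smoothed gap is unlikely to be smaller than Theorem 3 suggests.

**Lemma 7.** *In a smoothed instance with $m\ge2$, for every $s\ge\Delta$,*
$$\Pr\big[\mathcal R\text{ and }G\le ms^2/n\big]\le(As)^{m+1}/n.$$

*Proof.* Put $g=ms^2/n$. We may assume $g\le1$, since otherwise the bound exceeds $1$. We may also assume $T\le\kappa$, since every strategy satisfies $C\le\kappa V$.

Condition on everything except the cost $a$ of the first step in the greedy order. Let $\mathcal A$ be the set of values of $a$ that make the instance regular. If $\mathcal A$ is empty there is nothing to prove, so fix $a_0\in\mathcal A$.

*The fractional optimum barely depends on $a$.* Let $a,a'\in\mathcal A$ have fractional optima $y,y'$. Both lie on the same path in bid space, so we may assume $y\le y'$. Evaluate both with the cost $a$. Then $y'$ violates each constraint by at most $O(1)$.

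If the budget is tight at $y$, this gives $C(y')-C(y)=O(1)$. Otherwise $T=C(y)/V(y)\ge1/\kappa$. By Lemma 3(b), each unit of cost beyond $y$ raises $C-TV$ by at least $1-T\lambda\ge\delta/\kappa$, so again $C(y')-C(y)=O(1)$. Thus $\|y'-y\|_1=O(1)$.

*There are few candidates.* Call an integral $x$ *good for $a\in\mathcal A$* if, with cost $a$, it is feasible and $V^o-V(x)\le g$. Call it a *candidate* if it is good for some $a$. By Lemma 1, a good $x$ satisfies $\ell(x)\le g$ and $0\le C^o-C(x)\le\kappa g$. Lemma 3(a) and Cauchy–Schwarz give
$$\|x-\mu^*\|_1\le6\Delta m+\sqrt{4\kappa mng}=O(ms).$$

Hence every candidate is within $\ell_1$-distance $O(ms)$ of the fixed vector $\mu^*(a_0)$. The number of choices for its first $m-1$ coordinates is at most
$$2^{m-1}\binom{O(ms)+m-1}{m-1}\le(O(s))^{m-1}.$$
Its cost, evaluated at $a_0$, is within $O(1)$ of $C^o(a_0)$. This leaves $O(1)$ choices for the last coordinate.

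*Each candidate is rarely good.* Every candidate $x$ uses the first greedy step, because $\ell_j(0)>1\ge g$ for all $j$. If $x$ is good for $a$, then Lemma 1 places $B-C(x)$ or $TV(x)-C(x)$ in $[0,\kappa g]$. These are affine functions of $a$, with slopes $-1$ and $T\rho_{\max}-1$. At $a_0$ we have $T\ge C^o/V^o\ge1/\kappa$, so Lemma 3(b) gives $T\rho_{\max}-1\ge\delta/\kappa$.

The density of $a$ is at most $\kappa$, so $x$ is good with probability $O(g)$. A union bound over candidates, together with $m\le2^m$, proves the lemma. ∎

*Proof of Theorem 1.* The upper bounds follow from Theorem 3 with $k=m$. For the lower bounds, let $A'$ be the constant of Lemma 7 and take $s=n^{1/(m+1)}/(2A')$. By hypothesis, $s$ exceeds a large constant times $\Delta$. With probability at least $7/8-1/n$, the instance is regular and $G>ms^2/n$. This gives the bound on $\mathbb E[G]$. On the same event, Theorem 5 forces $\Omega(m\sqrt{nG})=\Omega(m^{3/2}n^{1/(m+1)})$ queries. ∎

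Theorem 5 concerns the cost of certifying an optimum. For fixed $m$, merely finding one is already as hard, even when the distribution is known.

**Theorem 6.** *Fix $m\ge2$ and $\varepsilon>0$. There is $\alpha=\alpha(m,\varepsilon)>0$ such that, for large $n$, every algorithm making at most $\alpha n^{1/(m+1)}$ queries on Example 1 returns an integral optimum with probability at most $\varepsilon$.*

*Proof.* In this proof constants may depend on $m$ and $\varepsilon$. Put $d=n^{1/(m+1)}$. By Theorem 3 and Markov's inequality, there is $\gamma=\Theta(d^{1-m})$ such that $G\le\gamma$ except with probability $\varepsilon/5$. When $G\le\gamma$, Lemmas 1 and 3 show that every integral optimum $x$ satisfies
$$B-\gamma\le C(x)\le B,\qquad|x_j-\mu_j^*|<R\ \text{ for all }j,$$
for a fixed integer $R=\Theta(d)$.

Let $L\ge3$ be a constant chosen below, and let $N\in[3R+2,4R]$ be a multiple of $L$. Let $b$ be the least integer with $C(b,\dots,b)\ge B-2m(R+1)$. Raising all bids by one costs between $m$ and $2m$. Hence $b+R\le\mu_j^*\le b+2R+2$, and the optima above have $b<x_j\le b+N$.

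Reveal all step costs except those of steps $b+1,\dots,b+N$ on platform 1. Since $b$ is a stopping time, the hidden costs remain independent and uniform. Define
$$F=\bigcup_{b<x_2,\dots,x_m\le b+N}\Big(B-\sum_{j\ge2}c_j(x_j)-[0,\gamma]\Big),$$
where the union is over integers. Every unit interval meets $F$ in measure at most $f=3(4R)^{m-2}\gamma=O(1/d)$.

Call a bid $i\in(b,b+N]$ a *hit* if $c_1(i)\in F$. When $G\le\gamma$, a successful algorithm must output a hit. Given all costs except that of step $b+1$, each bid is a hit with probability at most $f$.

Split the hidden steps into blocks of length $L$, and reveal the total cost and total value of each block. If a block has costs $a_1,\dots,a_L$, this reveals exactly $\sum_sa_s$ and $\sum_ssa_s$. The blocks remain independent. Almost surely, each is now uniform on an $(L-2)$-dimensional slice of $[1,2]^L$.

For $1\le s<L$, the sum $a_1+\dots+a_s$ is a nonconstant linear function on this slice, so it has a bounded density. The largest of these density bounds is a finite random variable whose law depends only on $L$. Call the block *wild* if it exceeds a constant $M$.

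Three further events each have probability at most $\varepsilon/5$.

1. The last bid of some block is a hit. This has probability at most $Nf/L$. Since $Nf=O(1)$ independently of $L$, a large $L$ suffices.
2. The first block contains a hit. This has probability at most $Lf=o(1)$.
3. A later block is wild and contains a hit. Its wildness does not depend on step $b+1$, so this has probability at most $Nf\Pr[\text{a block is wild}]$. A large $M$ suffices.

In a block that is not wild, the conditional probability of a hit before its last bid is at most $L^2Mf$. Any query can be answered by opening at most one block, and we also open the block of the output bid. Opening a block does not change the law of the others. An algorithm with $q$ queries thus succeeds with probability at most
$$4\varepsilon/5+(q+1)L^2Mf.$$
This is at most $\varepsilon$ when $q\le\alpha d$ for a sufficiently small $\alpha$. ∎

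## 6 Learning-Augmented Algorithms

Suppose the algorithm receives an untrusted prediction and must remain exact whatever the prediction says. By [2, Theorem 4], a prediction of $\mu^o$ with $\ell_\infty$-error at most $\eta$, where $\eta\ge2$, lets one find $\mu^o$ with $O(m\log(m\eta)\log\eta)$ queries. Up to constant factors, this is the only part of the integral problem that predictions can speed up.

**Corollary 1.** *Under the hypotheses of Theorem 1, such a prediction lets an exact algorithm use*
$$O\big(m\log(m\eta)\log\eta+m^{3/2}n^{1/(m+1)}\big)$$
*expected queries. Every exact algorithm needs $\Omega(m^{3/2}n^{1/(m+1)})$ expected queries, even if its prediction correctly describes the integral optimum and all of the landscapes.*

*Proof.* For the upper bound, run the algorithm of [2] and then CoreSearch. For the lower bound, fix a realized instance and hard-wire its prediction into the algorithm. The result is still exact, so Theorem 5 applies to it on that instance. Now average using Lemma 7, as in the proof of Theorem 1. ∎

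For fixed $m$, the expected query complexity is therefore $\Theta(n^{1/(m+1)})$ with a perfect prediction, with an arbitrary prediction, and with none.

## 7 Conclusion

We determined the query cost of committing to one bid per platform. On regular landscapes it is governed by the integrality gap, through the quantity $m\sqrt{nG}$. On smoothed landscapes each additional platform gives more ways to spend the budget almost exactly, and the exponent of $n$ is $1/(m+1)$.

Three questions remain. Our constants depend on the density bound, so we do not describe the transition to $\sqrt n$ queries as the noise vanishes. Our bounds need not be tight once $n^{1/(m+1)}=O(\Delta)$. Finally, the factor $m^{3/2}$ is proved necessary only for exact algorithms, and algorithms that may err could have a better dependence on $m$.
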